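# Model Size and Post-Lasso Rates in High-Dimensional Vector Autoregressions without Upper Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for least squares after Lasso selection rest on a bound for the number of selected variables, usually derived from bounded sparse eigenvalues of the regressor covariance matrix. In a vector autoregression (VAR), one series that drives many others is enough to violate this condition. We determine what happens without it under the data-driven penalization of Kock, Pedersen and Sørensen. With $p$ series, $n$ observations and at most $s$ relevant regressors per equation, the Lasso selects $O(s\ln(pn))$ variables in every equation. Relative to the Lasso rates, the post-Lasso therefore loses at most a factor $\sqrt{\ln(pn)}$ in prediction and $\ell_2$ error, and $\ln(pn)$ in $\ell_1$ error. The innovations may be discrete, conditionally heteroskedastic and sub-Weibull, and $s$ may grow like $\sqrt n$ up to logarithms. A Gaussian VAR(1) attains all of these bounds, whatever the penalty constant in a given bounded range.

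## 1 Introduction

Large VAR models are often fitted in two stages. The Lasso chooses the regressors of each equation, and least squares re-estimates their coefficients. Kock, Pedersen and Sørensen (2024), henceforth KPS, adapt the penalization algorithm of Belloni et al. (2012) to this setting and derive convergence rates for both stages. The second stage requires an extra condition: the largest sparse eigenvalues of the regressor covariance matrix must stay bounded. In a simulation design that violates it, they find that refitting can do harm.

The condition is restrictive because row sparsity places no limit on the columns of the coefficient matrices. If many series respond to the same lagged variable, the regressors share a factor, and the largest $m$-sparse eigenvalue $\phi_{\max}(m)$ grows linearly in $m$. The Lasso rates are unaffected. How many variables does the algorithm then select, and how much can refitting cost?

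We show that the worst-case model size is of exact order $s\ln(pn)$, and that the worst-case price of refitting, in prediction and $\ell_2$ error, is a factor $\sqrt{\ln(pn)}$. The extra condition thus cannot be deleted from KPS's Theorem 2, but it is not needed for consistency.

The standard bounds on model size $\widehat m$ come from inequalities of the form $\widehat m\lesssim s\,\phi_{\max}(\widehat m)$ [Zhang and Huang (2008), Bickel et al. (2009), Belloni and Chernozhukov (2013)]. These are uninformative under linear growth, and upper sparse eigenvalue conditions remain in use [e.g. Ma et al. (2026)]. Lederer (2013) and Liu (2026) discuss drawbacks of, and alternatives to, least squares refitting.

The closest earlier result concerns fixed regressors, Gaussian errors and a non-random penalty. There, Stein's formula identifies the expected model size with the degrees of freedom [Zou et al. (2007)]. This yields a bound of order $s\ln p$ without an upper eigenvalue condition; see Bellec and Zhang (2021), who also bound the variance. That argument is unavailable here. The innovations need not have a density, they generate the regressors, and the penalty is estimated. Moreover, the bound must hold in all $p$ equations at once, with $p$ possibly much larger than any power of $n$. To our knowledge, the upper bounds below are new even for i.i.d. non-Gaussian regressions, and the matching lower bounds for refitting are new as well.

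The proof has two ingredients. The first is a change of variables which shows that, for a Gaussian score, it is exponentially unlikely that many first-order conditions nearly bind. It is a finite-displacement version of the Stein argument, and it uses the parametrization of the Lasso by active coefficients and inactive subgradients found in Zhou (2014). The second transfers exponentially small probabilities from the Gaussian score to the actual one. It builds on the Lindeberg method with smooth maxima [Chatterjee (2006), Chernozhukov et al. (2013)], but has a multiplicative error and applies to unions of exponentially many boxes.

### Outline

Section 2 describes the model and the algorithm. Section 3 gives the assumptions and upper bounds, and Section 4 the lower bounds. Proofs are in the appendices.

### Notation

We write $[k]:=\{1,\dots,k\}$ and $x_+:=\max\{x,0\}$. For vectors, $\|\cdot\|_r$ is the $\ell_r$-norm, $\|\cdot\|_0$ counts non-zero entries, and $\|u\|_\Sigma^2:=u^\top\Sigma u$. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$. For a random scalar, $\|X\|_{\psi_\alpha}:=\sup_{r\ge1}r^{-1/\alpha}(\mathrm E|X|^r)^{1/r}$. A *box* is a product of non-empty compact intervals, and $A^\eta:=A+[-\eta,\eta]^N$ for $A\subseteq\mathbb R^N$. The relation $V_n\lesssim_{\mathrm P}b_n$ means $V_n=O_{\mathrm P}(b_n)$. Constants $C$ do not depend on $n$ and may change between occurrences.

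## 2 Model and Penalization Algorithm

We observe $\{Y_t\}_{t=1-q}^n$ from the stationary $p$-dimensional VAR($q$)
$$
Y_{t,i}=Z_{t-1}^\top\beta_{0i}+\varepsilon_{t,i},\qquad i\in[p],\qquad Z_{t-1}:=(Y_{t-1}^\top,\dots,Y_{t-q}^\top)^\top,
$$
whose law may depend on $n$. Put
$$
N:=pq,\qquad \ell:=\ln(pqn),\qquad s:=\max_i\|\beta_{0i}\|_0\vee1 .
$$
Let $\Sigma:=\mathrm E[Z_0Z_0^\top]$ and $\widehat\Sigma:=n^{-1}\sum_{t=1}^nZ_{t-1}Z_{t-1}^\top$. The prediction norm is $\|\cdot\|_{2,n}:=\|\cdot\|_{\widehat\Sigma}$.

For a constant $c>1$, KPS use the penalty level
$$
\lambda_n^*:=2c\sqrt n\,z_n,\qquad z_n:=\Phi^{-1}\Big(1-\frac{\gamma_n}{2p^2q}\Big),\qquad \gamma_n:=\frac{0.1}{\ln(n\vee pq)} .
$$
Given loadings $\widehat\upsilon_{ij}$, a weighted Lasso is any
$$
\widehat\beta_i\in\operatorname*{argmin}_{b\in\mathbb R^N}\Big\{\frac1n\sum_{t=1}^n(Y_{t,i}-Z_{t-1}^\top b)^2+\frac{\lambda_n^*}{n}\sum_j\widehat\upsilon_{ij}|b_j|\Big\}.\tag{2.1}
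$$
Its support is $\widehat T_i$. The post-Lasso $\widetilde\beta_i$ is least squares on the regressors in $\widehat T_i$.

**Algorithm 1 (KPS).** Solve (2.1) with $\widehat\upsilon_{ij}^2=n^{-1}\sum_tY_{t,i}^2Z_{t-1,j}^2$. Then, $K$ times, compute the current residuals $\widehat\varepsilon_{t,i}$ and solve (2.1) with $\widehat\upsilon_{ij}^2=n^{-1}\sum_t\widehat\varepsilon_{t,i}^2Z_{t-1,j}^2$.

The residuals may come from the Lasso or from the post-Lasso. KPS study both versions, and our results cover both.

## 3 Assumptions and Performance Guarantees

**Assumption 1 (Innovations).** For a constant $\bar q$ and an i.i.d. sequence $\{\omega_t\}$ with natural filtration $\{\mathcal F_t\}$, we have $\varepsilon_t=F(\omega_{t-\bar q},\dots,\omega_t)$ with $F$ measurable. Almost surely, $\mathrm E[\varepsilon_t\mid\mathcal F_{t-1}]=0$ and $\min_i\mathrm E[\varepsilon_{t,i}^2\mid\mathcal F_{t-1}]\ge\underline\sigma^2$ for a constant $\underline\sigma>0$.

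**Assumption 2 (Dynamics and Tails).** The order $q$ is constant and the companion matrix has spectral radius below one. For constants $\alpha,b_1,b_2>0$ and $\tau\in(0,1]$, the moving average representation $Y_t=\sum_{h\ge0}A_h\varepsilon_{t-h}$ satisfies
$$
\max_i\|(A_h\varepsilon_0)_i\|_{\psi_\alpha}\le b_1e^{-b_2h^\tau}\quad\text{for all }h\ge0 .
$$

**Assumption 3 (Covariance).** $\Sigma\succeq dI$ for a constant $d>0$.

These conditions follow from Assumptions 1–3 of KPS. They are somewhat weaker, since they also admit a common factor in the innovations, as in Design D of KPS. We use Assumption 3 in full, and not only through restricted eigenvalues.

**Assumption 4 (Growth and Sparsity).** $s^2\ell^\kappa=o(n)$, where $\kappa$ is a sufficiently large constant depending only on $\alpha$ and $\tau$.

The power of $s$ is that of KPS. The power of the logarithm is larger, and we have not optimized it.

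**Theorem 1 (Model Size).** *Let Assumptions 1–4 hold, and fix $c>1$ and $K\in\mathbb N_0$. There is a constant $C$ such that the Lasso estimators from Algorithm 1 satisfy*
$$
\mathrm P\Big(\max_{i\in[p]}|\widehat T_i|\le Cs\ell\Big)\to1 .
$$

**Theorem 2 (Convergence Rates for the Post-Lasso).** *Under the conditions of Theorem 1,*
$$
\max_i\|\widetilde\beta_i-\beta_{0i}\|_{2,n}\lesssim_{\mathrm P}\sqrt{\frac{s\ell^2}{n}},\quad
\max_i\|\widetilde\beta_i-\beta_{0i}\|_2\lesssim_{\mathrm P}\sqrt{\frac{s\ell^2}{n}},\quad
\max_i\|\widetilde\beta_i-\beta_{0i}\|_1\lesssim_{\mathrm P}\sqrt{\frac{s^2\ell^3}{n}}.\tag{3.1}
$$

The corresponding Lasso rates are $\sqrt{s\ell/n}$, $\sqrt{s\ell/n}$ and $\sqrt{s^2\ell/n}$.

The order $s\ell$ has a simple interpretation. The false positives share a total $\ell_1$ mass of order $s\sqrt{\ell/n}$. A Gaussian score that crosses a threshold of order $\sqrt{\ell/n}$ typically overshoots it by at least a multiple of $1/\sqrt{n\ell}$. The ratio of these two quantities is $s\ell$.

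*Remark 1 (Independent Data).* The proofs use the dynamics only through Lemma A.1. They therefore also apply to i.i.d. regressions in which the response, error and each regressor have bounded sub-Weibull norms, the errors have conditional mean zero and conditional variance bounded below, and Assumptions 3 and 4 hold. $\diamondsuit$

## 4 Sharpness of the Guarantees

**Theorem 3 (Matching Lower Bounds).** *Fix $\bar c>1$. Let $p\ge n$ and $s\ge1$ satisfy Assumption 4 with $q=1$, $\alpha=2$ and $\tau=1$. There is a sequence of Gaussian VAR(1) models with sparsity $s$, satisfying Assumptions 1–3 above and Assumptions 1–4 of KPS, with the following property. For every $c\in(1,\bar c]$ and $K\in\mathbb N_0$ there is a constant $c_0>0$ such that, with probability approaching one, $\max_i|\widehat T_i|\ge c_0s\ell$ and each of the three maxima in (3.1) is at least $c_0$ times its stated rate.*

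In the construction, the Lasso compensates for shrinking a relevant regressor by selecting proxies from two groups with different exposures to a common factor. A contrast between the groups has no exposure to the factor, and so has little variance. Yet it is strongly correlated with the Lasso residuals, and least squares fits it. The groups are balanced for a particular penalty level. A VAR has room for one such equation per level, which is why one model serves every $c\in(1,\bar c]$.

# Appendices

Throughout, $n$ is sufficiently large and $\eta:=\ell^{-4}$. In expressions $\ell^C$, the exponent depends only on $\alpha$ and $\tau$. Only finitely many such exponents occur, and $\kappa$ is chosen so that $s\ell^C/\sqrt n\to0$ for each of them.

Call an $N\times N$ covariance matrix *regular* if its smallest eigenvalue is bounded below and its diagonal is bounded above by positive constants. We use the dual Sudakov inequality [Pajor and Tomczak-Jaegermann (1986)] in the following form.

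**(S)** If $\Omega$ is regular, the ellipsoid $\{\Omega^{1/2}u:\|u\|_2\le\varrho\}$ has a subset of cardinality at most $\exp(C\varrho^2\ell/\epsilon^2)$ that is $\epsilon$-dense in it for $\|\cdot\|_\infty$.

## A Main Steps in Proving Theorem 1

Let $g_i:=n^{-1/2}\sum_{t=1}^nZ_{t-1}\varepsilon_{t,i}$ and $\upsilon^0_{ij}:=(\mathrm E[\varepsilon_{0,i}^2Z_{-1,j}^2])^{1/2}$. The first lemma removes the serial dependence.

**Lemma A.1 (Sample Moments and Blocking).** *Under Assumptions 1–4:*

1. *$\Sigma$ is regular, $\|\beta_{0i}\|_2\le C$, and $\underline\sigma^2d\le(\upsilon^0_{ij})^2\le\mathrm E[Y_{0,i}^2Z_{-1,j}^2]\le C$. Also $\max_{t\in[n],j}|Z_{t-1,j}|\lesssim_{\mathrm P}\ell^C$.*
2. *The sample means of $Z_{t-1,j}Z_{t-1,j'}$, $Y_{t,i}^2Z_{t-1,j}^2$ and $\varepsilon_{t,i}^2Z_{t-1,j}^2$ are uniformly within $O_{\mathrm P}(\ell^C/\sqrt n)$ of their expectations.*
3. *There are vectors $W_i$ with $\max_i\|g_i-W_i\|_\infty=o_{\mathrm P}(\eta)$. Each is a sum of $k\in[n\ell^{-C},n]$ i.i.d. centered vectors with entries bounded by $\ell^C/\sqrt n$. Their covariance matrices are regular, uniformly in $i$.*
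4. *$\max_{i,j}|g_{ij}|/\upsilon^0_{ij}\le(1+o_{\mathrm P}(1))z_n$.*

Next consider a Lasso with non-random Gram matrix and weights. Let $\Sigma$ be regular and $\|\beta\|_0\le s$. Let $1\le w_j\le C\sqrt\ell$ with $\max_jw_j\le C\min_jw_j$. For $x\in\mathbb R^N$ define
$$
\delta(x):=\operatorname*{argmin}_\delta\Big\{\tfrac12\|\delta\|_\Sigma^2-x^\top\delta+\sum_jw_j|\beta_j+\delta_j|\Big\},\qquad r(x):=x-\Sigma\delta(x).
$$
The pair $(\delta,r)$ is characterized by
$$
x=\Sigma\delta+r,\qquad|r_j|\le w_j,\qquad r_j=w_j\operatorname{sign}(\beta_j+\delta_j)\ \text{ if }\beta_j+\delta_j\ne0.\tag{A.1}
$$
Any two such pairs satisfy
$$
(\delta_j-\delta_j')(r_j-r_j')\ge0\ \text{ for all }j,\qquad\text{hence}\qquad\|\delta-\delta'\|_\Sigma^2\le(x-x')^\top(\delta-\delta').\tag{A.2}
$$
For a constant $\vartheta\in(0,1)$ let $Q_\vartheta:=\{x:|x_j|\le\vartheta w_j\text{ for all }j\}$. If $x\in Q_\vartheta$ and $T$ is the support of $\beta$, then
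$$
\|\delta\|_\Sigma^2=\delta^\top(x-r)\le2\sum_{j\in T}w_j|\delta_j|-(1-\vartheta)\sum_{j\notin T}w_j|\delta_j| .
$$
This gives $\|\delta\|_1\le C\sqrt s\|\delta\|_2$ and then
$$
\|\delta\|_2^2+\|\delta\|_\Sigma^2\le Cs\ell,\qquad\|\delta\|_1\le Cs\sqrt\ell.\tag{A.3}
$$
Let $\mathcal B_m(\beta)$ be the set of $x\in Q_\vartheta$ for which $|r_j(x)|=w_j$ for at least $m$ indices $j$.

**Lemma A.2 (Gaussian Scores).** *Let $G\sim\mathrm N(0,\Omega)$ with $\Omega$ regular. There is a constant $C_0$, not depending on $\beta$, such that for all $m\ge C_0s\ell$,*
$$
\mathrm P\big(G\in\mathcal B_m(\beta)^{2\eta}\big)\le e^{-m}.
$$

**Lemma A.3 (Multiplicative Gaussian Comparison).** *Let $W$ be a sum as in Lemma A.1.3, with covariance matrix $\Omega$, and let $G\sim\mathrm N(0,\Omega)$. Let $\ell\le m\le Cs\ell$, and let $\mathcal A$ be a union of at most $\exp(m\ell^2)$ boxes. Under Assumption 4,*
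$$
\mathrm P(W\in\mathcal A)\le e^{-m/2}+e^{m/7}\,\mathrm P(G\in\mathcal A^\eta)^{1/2}.
$$

The tolerance $\eta$ does not shrink with $s$. It can therefore absorb the errors from estimating $\Sigma$ and the loadings, which are of order $s\ell^C/\sqrt n$.

## B Proofs of Lemmas A.1–A.3

### B.1 Proof of Lemma A.1

*Part 1.* Summing the bound in Assumption 2 shows that $Y_{0,i}$ and $\varepsilon_{0,i}$ have bounded $\psi_\alpha$-norms. This gives the upper moment bounds and, by a union bound, the bound on $\max|Z_{t-1,j}|$. Conditioning on $\mathcal F_{-1}$ gives
$$
\mathrm E[\varepsilon_{0,i}^2Z_{-1}Z_{-1}^\top]\succeq\underline\sigma^2dI,\qquad(\upsilon^0_{ij})^2\le\mathrm E[Y_{0,i}^2Z_{-1,j}^2],\qquad d\|\beta_{0i}\|_2^2\le\mathrm EY_{0,i}^2 .
$$

*Part 2.* Consider any product in Part 2, or $Z_{t-1,j}\varepsilon_{t,i}$. Truncate its moving averages at lag $C\ell^{1/\tau}$, and clip the product at $\pm B$, where $B:=C\ell^{4/\alpha}$. By Hölder's inequality and the sub-Weibull tails, this changes it by at most $e^{-5\ell}$ in $L_2$ if the constants are large. There are at most $Ce^{2\ell}$ products, so by Markov's inequality the changes are negligible in all the sums considered here.

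The modified processes are stationary, and their values at time $t$ are functions of $\omega_{t-b+1},\dots,\omega_t$ for an integer $b\le C\ell^{1/\tau}$. Hoeffding's inequality on each residue class modulo $b$ proves Part 2.

*Part 3.* Center the modified score terms. Put $a:=\lceil B^2b\ell^{10}\rceil$. Cut $[n]$ into $k$ segments of length $(a+1)b$ and a shorter remainder. Let $W_i$ be $n^{-1/2}$ times the sum over the first $ab$ dates of every segment. The $k$ segment sums are i.i.d. and bounded as claimed.

The sums over the last $b$ dates of the segments are also independent. By Hoeffding's inequality, their total contribution is uniformly $O_{\mathrm P}(Bb\sqrt{k\ell/n})=O_{\mathrm P}(\ell^{-9/2})$. The remainder contributes at most $\ell^C/\sqrt n$.

The original score terms are martingale differences. Hence $\operatorname{Cov}(W_i)$ differs from $(kab/n)\mathrm E[\varepsilon_{0,i}^2Z_{-1}Z_{-1}^\top]$ by $O(\sqrt n\,e^{-5\ell})$ in each entry, and so by $o(1)$ in operator norm. Since $kab/n\to1$, it is regular.

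*Part 4.* Let $y:=\ln(p^2q/\gamma_n)$, so that $\sqrt{2y}/z_n\to1$. By Bernstein's inequality, with probability at least $1-2\gamma_n$,
$$
|W_{ij}|\le\sqrt{2y\operatorname{Var}(W_{ij})}+y\ell^C/\sqrt n\quad\text{for all }i,j .
$$
Now use Part 3 and $\operatorname{Var}(W_{ij})=(\upsilon^0_{ij})^2+o(1)$. ∎

### B.2 Proof of Lemma A.2

**Step 1: Removing the perturbation.** Let $x'\in\mathcal B_m(\beta)$ and $\|x-x'\|_\infty\le2\eta$. Both points lie in $Q_{\vartheta'}$, where $\vartheta':=(1+\vartheta)/2$. By (A.2) and (A.3), $\Delta:=\delta(x')-\delta(x)$ satisfies $\|\Delta\|_\Sigma^2\le C\eta s\sqrt\ell$.

By (S), $\Sigma\Delta$ is therefore within $1/(2\ell)$, in sup norm, of some point $y$ in a non-random set $\mathcal Y$ with
$$
\ln|\mathcal Y|\le C\eta s\ell^{7/2}\le m .
$$
Since $r(x')=r(x)+(x'-x)-\Sigma\Delta$, we get $\|r(x)-y-r(x')\|_\infty<1/\ell$. Thus $x\in E_y$, where $E_y$ consists of the $x\in Q_{\vartheta'}$ such that

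- $|r_j(x)-y_j|<w_j+1/\ell$ for all $j$, and
- $|r_j(x)-y_j|>w_j-1/\ell$ for at least $m$ indices $j$.

**Step 2: An injective map.** Fix $y$ and a constant $\mu\ge1$. Define the continuous non-decreasing functions
$$
\chi_j(v):=\ell^{-1/2}\operatorname{sign}(v)\min\Big\{1,\ \frac\ell2\big(|v|-w_j+1/\ell\big)_+\Big\},
$$
and set
$$
\Psi(x):=x+u(x),\qquad u_j(x):=\mu\delta_j(x)+\chi_j(r_j(x)-y_j).
$$
Suppose $\Psi(x)=\Psi(x')$. In obvious notation,
$$
(\Sigma+\mu I)(\delta-\delta')+(r-r')+(\chi-\chi')=0 .
$$
Take the inner product with $\delta-\delta'$. The last two terms contribute non-negative amounts, by the coordinatewise inequality in (A.2) and the monotonicity of $\chi_j$. Hence $\delta=\delta'$. Then $r=r'$, because $v\mapsto v+\chi_j(v-y_j)$ is strictly increasing. So $\Psi$ is injective.

**Step 3: Its Jacobian.** Let
$$
S:=\{j:\beta_j+\delta_j(x)\ne0\},\qquad J:=S\cup\{j:|r_j(x)-y_j|>w_j-1/\ell\}.
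$$
On $E_y$ we have $|J|\ge m$. The map $\Psi$ is piecewise affine. Outside finitely many hyperplanes, $S$ and the signs in (A.1) are locally constant, and $(\delta_S,r_{S^c})$ are local coordinates.

In these coordinates both $x$ and $\Psi(x)$ have block triangular derivatives. Their determinants are $\det\Sigma_{SS}$ and $\det(\Sigma_{SS}+\mu I)\prod_{j\notin S}(1+\chi_j')$, respectively.

Let $\bar\sigma\ge1$ be a constant bounding the diagonal of $\Sigma$. The determinant inequalities of Minkowski and Hadamard give
$$
\det(\Sigma_{SS}+\mu I)\ge(1+\mu/\bar\sigma)^{|S|}\det\Sigma_{SS}.
$$
On $E_y$, moreover, $\chi_j'=\sqrt\ell/2\ge\mu/\bar\sigma$ for $j\in J\setminus S$. Therefore
$$
\det D\Psi(x)\ge(1+\mu/\bar\sigma)^{|J|}\quad\text{for almost every }x\in E_y.\tag{B.1}
$$

**Step 4: The change in density.** The vector $\Omega^{-1}G$ has covariance matrix $\Omega^{-1}\preceq CI$. It lies in the cube $[-C\sqrt\ell,C\sqrt\ell]^N$ with probability at least $1/2$. Let $V$ be the set of $x$ for which $\Omega^{-1}x$ is within Euclidean distance $C\sqrt m$ of that cube. For large $C$, Gaussian concentration gives $\mathrm P(G\notin V)\le e^{-2m}$.

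Suppose $m\ge\mu^2s\ell$. The function $\chi_j(r_j-y_j)$ vanishes for $j\notin J$. So on $E_y$, (A.3) gives $\|u\|_1\le C|J|/\sqrt\ell$ and $\|u\|_2\le C\sqrt{|J|}$, with $C$ independent of $\mu$. If $\phi_\Omega$ is the density of $G$, then on $E_y\cap V$,
$$
\ln\frac{\phi_\Omega(x)}{\phi_\Omega(\Psi(x))}=u^\top\Omega^{-1}x+\tfrac12u^\top\Omega^{-1}u\le C\big(\sqrt\ell\|u\|_1+\sqrt m\|u\|_2+\|u\|_2^2\big)\le C_1|J|,
$$
where $C_1$ does not depend on $\mu$.

Choose $\mu:=\bar\sigma e^{C_1+3}$ and $C_0:=\mu^2$. By injectivity and (B.1),
$$
1\ge\int_{E_y\cap V}\phi_\Omega(\Psi(x))\det D\Psi(x)\,dx\ge e^{3m}\,\mathrm P(G\in E_y\cap V).
$$
Summing over $y\in\mathcal Y$ bounds the probability in the lemma by $2e^{-2m}\le e^{-m}$. ∎

### B.3 Proof of Lemma A.3

**Step 1: A smooth indicator with a small gradient.** Put $\eta_0:=\eta/(4\ell)$ and $\varrho^2:=m\ell^{-10}$. For a box $R=\prod_j[\underline b_j,\bar b_j]$ define
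$$
\varphi(x):=\sum_j\Big(e^{(x_j-\bar b_j-\eta/2)/\eta_0}+e^{(\underline b_j-x_j-\eta/2)/\eta_0}\Big),
$$
$$
h(x):=\min_u\Big\{\frac{\|u\|_2^2}{2\varrho^2}+\varphi(x-\Omega^{1/2}u)\Big\},\qquad f_R:=e^{-h}.
$$
On $R$ we have $h\le\varphi\le2e^{-\ell}$. If $h(x)\le1$, then $x\in R^{\eta/2}+\mathcal E$, where $\mathcal E:=\{\Omega^{1/2}u:\|u\|_2^2\le2\varrho^2\}$.

The minimizer $u$ is smooth in $x$ by the implicit function theorem. With $z:=x-\Omega^{1/2}u$, we have $\nabla h(x)=\nabla\varphi(z)$ and $u=\varrho^2\Omega^{1/2}\nabla\varphi(z)$. Thus $\|\nabla h\|_\Omega\le\sqrt{2h}/\varrho$.

Let primes denote derivatives in a direction $\xi$ with $\|\xi\|_\infty=1$. Since $\varphi(z)\le h$, we have $|h'|\le h/\eta_0$. Differentiating the first-order condition gives
$$
h''=\min_v\big\{\|v\|_2^2/\varrho^2+D^2\varphi(z)[\xi-\Omega^{1/2}v]^2\big\},
$$
with the minimum attained at $v=u'$. Taking $v=0$ shows $0\le h''\le h/\eta_0^2$. Also $\|z'\|_\infty\le1+C\|u'\|_2\le1+C\varrho\sqrt{h''}$. By the envelope theorem, $h'''=D^3\varphi(z)[z']^3$, so $|h'''|\le\|z'\|_\infty h''/\eta_0$.

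The factor $e^{-h}$ absorbs all powers of $h$. Hence, uniformly in $x$, $\xi$ and $R$,
$$
|f_R'|+|f_R''|\le\ell^C,\qquad|f_R'''|\le\ell^C\sqrt m,\qquad\|\nabla f_R\|_\Omega^2\le\ell^C/m.\tag{B.2}
$$

**Step 2: Lindeberg replacement.** Let $\Lambda:=8m\ell^2$ and $\theta:=m/\Lambda$. Summing over the boxes of $\mathcal A$, define
$$
H(x):=\Big(\sum_Re^{\Lambda f_R(x)}\Big)^\theta,\qquad\text{so that}\qquad e^{m\max_Rf_R}\le H\le e^{m/8+m\max_Rf_R}.\tag{B.3}
$$
Fix $x$, and let $\pi$ denote averaging over $R$ with weights proportional to $e^{\Lambda f_R(x)}$. For an increment $\xi$ put $\nu:=\|\xi\|_\infty$ and $\Delta_R:=\Lambda(f_R(x+\xi)-f_R(x))$. Taylor expansion of $t\mapsto(\pi e^{t\Delta})^\theta$ gives
$$
\frac{H(x+\xi)}{H(x)}=1+\theta\pi\Delta+\frac\theta2\pi\Delta^2+\frac{\theta(\theta-1)}2(\pi\Delta)^2+O\big(e^{3\max_R|\Delta_R|}\,\pi|\Delta|^3\big).
$$
Let $L_R$ and $Q_R$ be the linear and quadratic Taylor terms of $\Delta_R$ in $\xi$. By (B.2),
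$$
|\Delta_R|+|L_R|\le\ell^Cm\nu,\qquad|\Delta_R-L_R|\le\ell^Cm\nu^2,\qquad|\Delta_R-L_R-Q_R|\le\ell^Cm^{3/2}\nu^3 .
$$
So $H(x+\xi)/H(x)$ is a polynomial of degree two in $\xi$, plus a remainder of absolute value at most
$$
\ell^C\Big\{m^2\nu^3+e^{\ell^Cm\nu}\,m\nu\,\big(\pi L^2+m^2\nu^4\big)\Big\}.\tag{B.4}
$$

Let $\xi_1$ be a summand of $W$ and $\gamma_1\sim\mathrm N(0,\Omega/k)$. Their first two moments agree. For either increment, the last bound in (B.2) gives $\mathrm EL_R^2\le\ell^Cm/n$.

For $\xi_1$ we have $\nu\le\ell^C/\sqrt n$. For $\gamma_1$ the same bound holds for $\|\nu\|_{\psi_2}$, and $\mathrm EL_R^4=3(\mathrm EL_R^2)^2$. Since $\ell^Cm/\sqrt n\to0$, the expectation of (B.4) is at most $\ell^Cm^2n^{-3/2}$ in both cases, using Cauchy–Schwarz in the second.

Jensen's inequality gives $\mathrm EH(x+\gamma_1)\ge H(x)\exp(-\mathrm E\max_R|\Delta_R|)\ge H(x)/2$. Consequently,
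$$
\mathrm EH(x+\xi_1)\le\big(1+\ell^Cm^2n^{-3/2}\big)\,\mathrm EH(x+\gamma_1)\quad\text{for every }x .
$$
Replacing the $k\le n$ summands one at a time yields
$$
\mathrm EH(W)\le\exp(\ell^Cm^2/\sqrt n)\,\mathrm EH(G)=e^{o(m)}\,\mathrm EH(G).
$$

**Step 3: Conclusion.** Step 1, (B.3) and Markov's inequality now give
$$
\mathrm P(W\in\mathcal A)\le e^{-7m/8+o(m)}\Big\{e^{m/e}+e^m\,\mathrm P\big(G\in\mathcal A^{\eta/2}+\mathcal E\big)\Big\}.
$$
By (S), the set $\mathcal A^{\eta/2}+\mathcal E$ is covered by $e^{Cm/\ell}$ translates $\mathcal A^\eta+\Omega^{1/2}u$ with $\|u\|_2^2\le2\varrho^2$. Applying Cauchy–Schwarz to the Gaussian likelihood ratio, each translate has probability at most $e^{\varrho^2}\mathrm P(G\in\mathcal A^\eta)^{1/2}$. Since $\varrho^2=o(m)$ and $7/8-1/e>1/2$, the lemma follows. ∎

## C Proofs of Theorems 1 and 2

Call loadings *admissible* if there are non-random $\upsilon_{ij}\in[\upsilon^0_{ij},C]$ with $\max_{i,j}|\widehat\upsilon_{ij}-\upsilon_{ij}|=o_{\mathrm P}(\ell^{-5})$. Steps 1–4 prove both theorems for admissible loadings, and Step 5 verifies admissibility.

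Steps 1 and 2 hold on a single event of probability approaching one, uniformly over equations and over Lasso solutions. We suppress the index $i$.

**Step 1: Reduction to (A.1).** Put
$$
\beta:=\sqrt n\beta_0,\qquad\widehat\delta:=\sqrt n(\widehat\beta-\beta_0),\qquad w_j:=cz_n\upsilon_j,\qquad\widehat w_j:=cz_n\widehat\upsilon_j,\qquad\widehat r:=g-\widehat\Sigma\widehat\delta .
$$
The first-order conditions for (2.1) say that $(\widehat\delta,\widehat r)$ satisfies (A.1) with $(g,\widehat\Sigma,\widehat w)$ in place of $(x,\Sigma,w)$.

Fix $1/c<\vartheta_0<\vartheta<1$. By Lemma A.1.4, $|g_j|\le\vartheta_0\min\{w_j,\widehat w_j\}$ for all $j$. The argument for (A.3) gives $\|\widehat\delta\|_1\le C\sqrt s\|\widehat\delta\|_2$. As $s\|\widehat\Sigma-\Sigma\|_{\max}=o(1)$, it follows that $\|\widehat\delta\|_{2,n}^2\ge d\|\widehat\delta\|_2^2/2$. We thus recover the Lasso rates of KPS:
$$
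\|\widehat\delta\|_2^2+\|\widehat\delta\|_{2,n}^2\le Cs\ell,\qquad\|\widehat\delta\|_1\le Cs\sqrt\ell.\tag{C.1}
$$
Define $r_j:=w_j\widehat r_j/\widehat w_j$ and $x:=\Sigma\widehat\delta+r$. Then (A.1) holds exactly, so
$$
\widehat\delta=\delta(x),\qquad\|x-g\|_\infty\le\|\widehat\Sigma-\Sigma\|_{\max}\|\widehat\delta\|_1+\|\widehat w-w\|_\infty=o(\eta).\tag{C.2}
$$

**Step 2: Reduction to few boxes.** Let $m:=\lceil C_0s\ell\rceil$, enlarging $C_0$ so that $C_0\ge20$. Suppose $|\widehat T|>m$. For $t\in[0,1]$, solve (A.1) at the same $x$ with $t\beta$ in place of $\beta$. Write $b(t):=t\beta+\delta$ for the coefficient vector and $r(t)$ for the residual. Both are continuous in $t$. Moreover $b(0)=0$, because $x\in Q_\vartheta$, and $\|b(1)\|_0>m$.

Let $t^*:=\inf\{t:\|b(t)\|_0>m\}$. By continuity, $\|b(t^*)\|_0\le m$, while $|r_j(t^*)|=w_j$ for more than $m$ indices. Choose a set $U$ of exactly $m$ such indices that contains the support of $b(t^*)$. For a suitable sign vector $\varsigma$,
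$$
r(t^*)\in F_{U,\varsigma}:=\{r:\ |r_j|\le w_j\text{ for all }j,\ \ r_j=\varsigma_jw_j\text{ for }j\in U\}.
$$
Lemma A.1.1 and (A.3) give $\|\beta\|_1\le n$ and $\|b(t^*)\|_\infty\le n$. Round $t^*$ and the entries of $b(t^*)$ toward zero to multiples of $n^{-2}$, obtaining $t$ and $b$. The point $r(t^*)+\Sigma(b-t\beta)$ is within $C/n$ of $x$, hence within $o(\eta)$ of $W$. It belongs to
$$
R(t,U,\varsigma,b):=Q_\vartheta\cap\big(F_{U,\varsigma}+\Sigma(b-t\beta)\big).
$$

Let $\mathcal A$ be the union of the sets $R(t,U,\varsigma,b)^\eta$ over all $|U|=m$, all $\varsigma$, and all grid points $t\in[0,1]$ and $b$ such that $b$ is supported on $U$ with $0\le\varsigma_jb_j\le n$. This is a non-random union of at most
$$
(n^2+1)(2N)^m(n^3+1)^m\le\exp(m\ell^2)
$$
boxes. We have shown that $|\widehat T|>m$ implies $W\in\mathcal A$.

**Step 3: Model size.** By (A.1), $R(t,U,\varsigma,b)\subseteq\mathcal B_m(t\beta)$. Lemma A.2, applied once for each grid value of $t$, gives $\mathrm P(G\in\mathcal A^\eta)\le(n^2+1)e^{-m}$. Lemma A.3 then gives $\mathrm P(W\in\mathcal A)\le e^{-m/4}$. Since $pe^{-m/4}\to0$, a union bound over the equations shows that $\max_i|\widehat T_i|\le m$ with probability approaching one.

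**Step 4: Refitting.** Let $D:=\sqrt n(\widetilde\beta-\widehat\beta)$, which is supported on $\widehat T$. The normal equations read
$$
\widehat\Sigma_{\widehat T\widehat T}D_{\widehat T}=\widehat r_{\widehat T}.\tag{C.3}
$$
When $|\widehat T|\le m$, this matrix has smallest eigenvalue at least $d-m\|\widehat\Sigma-\Sigma\|_{\max}\ge d/2$. Also $\|\widehat r_{\widehat T}\|_2^2\le Cm\ell$. Hence
$$
\|D\|_2^2+\|D\|_{2,n}^2\le Cm\ell,\qquad\|D\|_1\le Cm\sqrt\ell .
$$
Together with (C.1), this gives (3.1).

**Step 5: Admissibility.** By Parts 1 and 2 of Lemma A.1, the initial loadings are admissible with $\upsilon_{ij}^2=\mathrm E[Y_{0,i}^2Z_{-1,j}^2]$. Suppose the current loadings are admissible, and let $\check\beta_i$ be the resulting Lasso or post-Lasso. By the triangle inequality, (C.1) and Step 4, the updated loadings satisfy, uniformly in $i$ and $j$,
$$
\Big|\widehat\upsilon_{ij}-\Big(\frac1n\sum_t\varepsilon_{t,i}^2Z_{t-1,j}^2\Big)^{1/2}\Big|\le\max_t|Z_{t-1,j}|\,\|\check\beta_i-\beta_{0i}\|_{2,n}\lesssim_{\mathrm P}\ell^C\sqrt{s/n}.
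$$
They are therefore admissible with $\upsilon_{ij}=\upsilon^0_{ij}$. Induction over the $K$ updates completes both proofs. ∎

## D Proof of Theorem 3

**Step 1: The model.** Let $L:=\sqrt{\ln p}$, so that $L^2\le\ell\le2L^2$. Put
$$
\theta:=\frac1{200\bar c^2},\qquad a_1:=1-\theta,\qquad a_2:=1-2\theta,\qquad\sigma_k:=\sqrt{1-a_k^2}.
$$
Let $\epsilon>0$ be a small constant, chosen in Step 2. For each multiple $\bar w$ of $1/L$ in $[L,3\bar cL]$, define
$$
t_k:=\frac{(1-a_ka_2)\bar w}{\sigma_k},\qquad N_k:=\Big\lceil\frac{\epsilon L^2}{1-\Phi(t_k)}\Big\rceil,\qquad k=1,2 .
$$
Then $t_k\asymp L$ and $t_k\le3\sqrt\theta\,\bar w\le0.64L$, so $N_k\le p^{1/4}$.

For each such $\bar w$, create $s$ separate *blocks*. A block is driven by its own hub series $H_t$, which is standard Gaussian white noise. It consists of a *lead* series, indexed by $0$, and two *groups* of $N_1$ and $N_2$ series. These follow
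$$
X_{t,j}=a_{(j)}H_{t-1}+\sigma_{(j)}e_{t,j},
$$
where $(a_{(j)},\sigma_{(j)})$ equals $(a_1,\sigma_1)$ for the lead and group 1, and $(a_2,\sigma_2)$ for group 2.

For each $\bar w$, also create one *target* series. It has coefficient $L^2/\sqrt n$ on the lag of each of its $s$ leads, and a standard Gaussian innovation. The hubs, the $e_{t,j}$ and the target innovations are independent standard Gaussian.

This uses $O(L^2sp^{1/4})=o(p)$ series. Let the others be independent standard Gaussian white noise. The coefficient matrix has cube zero, and its powers have bounded row norms. The innovation covariance matrix is diagonal with entries in $[\sigma_1^2,1]$. So all the stated assumptions hold.

Fix $c\in(1,\bar c]$ and $K$, and let $w:=cz_n\sim2cL$. We study the target equation for which
$$
w+1/L\le\bar w\le w+2/L .
$$
For regressors $j$ in its blocks, $\upsilon_j^2=1+O(sL^4/n)$ whatever $K$ is. Hence $w_j=w+o(1/L)$.

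**Step 2: Good blocks.** Let $\widehat\sigma^2=1+O_{\mathrm P}(n^{-1/2})$ be the sample second moment of the target's innovations. Conditioning on these innovations shows that, in each block,
$$
g_j=\widehat\sigma\,(a_{(j)}\zeta_H+\sigma_{(j)}\zeta_j),
$$
where all the $\zeta$'s are independent standard Gaussian. Call a block *good* if

1. $|\zeta_H|\le\sqrt L$ and $|\zeta_0|\le\sqrt L$;
2. in each group $k$, at least $k_0:=\lfloor\epsilon L^2/2\rfloor$ indices have $\zeta_j>t_k$;
3. $M:=\sum_{k=1}^2\sum_{j\in\text{group }k}\sigma_k^{-2}\big(\sigma_k(\zeta_j-t_k)+3/L\big)_+\le L/4$.

Since $t_k\asymp L$, Mills' ratio gives
$$
\mathrm E\big(\sigma_k(\zeta_j-t_k)+3/L\big)_+^h\le CL^{-h}(1-\Phi(t_k)),\qquad h=1,2 .
$$
So $\mathrm EM\le C\epsilon L$ and $\operatorname{Var}M\le C$, with $C$ depending only on $\bar c$. Choose $\epsilon$ so that $C\epsilon\le1/8$. By Chebyshev's inequality, a block is good with probability approaching one. By Markov's inequality, at least $s/2$ blocks are then good with probability approaching one.

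**Step 3: Both groups are selected.** The series of a block are contemporaneously uncorrelated with all other series. Put $\xi:=\zeta_H-\sum_{j\in\text{block}}a_{(j)}\widehat\delta_j$. By (C.2), uniformly over the blocks,
$$
r_j=\sigma_{(j)}\zeta_j+a_{(j)}\xi-\sigma_{(j)}^2\widehat\delta_j+o(1/L).\tag{D.1}
$$
We claim that $\xi\ge a_2\bar w$ in every good block. Suppose not.

If $j$ is in group $k$ and $\widehat\delta_j>0$, then $r_j=w_j$, and (D.1) gives $\sigma_k^2\widehat\delta_j\le\sigma_k(\zeta_j-t_k)+3/L$. The two groups thus contribute at most $M$ to $\sum_ja_{(j)}\widehat\delta_j$. For the lead,
$$
\sigma_1^2\widehat\delta_0\le\sigma_1\zeta_0+(a_1a_2-1)\bar w+3/L .
$$
This follows from (D.1) if its estimated coefficient is positive, and from $\widehat\delta_0\le-L^2$ otherwise. Using $a_1^2+\sigma_1^2=1$ and $\sigma_1^2\le2\theta$, we obtain
$$
\zeta_H=\xi+\sum_ja_{(j)}\widehat\delta_j\le\frac{a_2-a_1}{\sigma_1^2}\,\bar w+M+O(\sqrt L)\le-\frac L4+O(\sqrt L).
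$$
This contradicts $|\zeta_H|\le\sqrt L$ and proves the claim.

Now let $j$ be in group $k$ of a good block, with $\zeta_j>t_k$. If $\widehat\delta_j\le0$, then (D.1) and the claim give $r_j\ge\bar w-o(1/L)>w_j$, which is impossible. All such $j$ are therefore selected with a positive sign, and $|\widehat T|\ge sk_0\ge c_0s\ell$.

**Step 4: Refitting.** In every good block choose $k_0$ of these indices from each group. Set $v_j:=-1/a_1$ on those from group 1, $v_j:=1/a_2$ on those from group 2, and $v_j:=0$ elsewhere.

Then $\sum_ja_{(j)}v_j=0$ in every block. Hence $(\Sigma v)_j=\sigma_{(j)}^2v_j$ on the support of $v$, and $(\Sigma v)_j=0$ elsewhere. Also $\|(\widehat\Sigma-\Sigma)v\|_\infty\le\|\widehat\Sigma-\Sigma\|_{\max}\|v\|_1=o(1)$. Since $|\widehat T|\le Cs\ell$ by Theorem 1,
$$
\|v\|_{2,n}\le C\sqrt{s\ell},\qquad\|(\widehat\Sigma v)_{\widehat T}\|_2\le C\sqrt{s\ell},\qquad\|\widehat\Sigma v\|_\infty\le C .
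$$
On the other hand, $\widehat r_j=\widehat w_j=w+o(1)$ on the support of $v$. So (C.3) gives
$$
v^\top\widehat\Sigma D=v^\top\widehat r\ge\frac{sk_0}2\Big\{\Big(\frac1{a_2}-\frac1{a_1}\Big)w-o(1)\Big\}\ge s\ell^{3/2}/C .
$$
The Cauchy–Schwarz and Hölder inequalities now yield
$$
\|D\|_{2,n}\ge\sqrt s\,\ell/C,\qquad\|D\|_2\ge\sqrt s\,\ell/C,\qquad\|D\|_1\ge s\ell^{3/2}/C .
$$
Finally, $\sqrt n(\widetilde\beta-\beta_0)=D+\widehat\delta$, and by (C.1) the second term is of smaller order in each of the three norms. ∎
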